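\documentclass[9pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ER}{\Xi_{\mathcal G}}
\newcommand{\Risk}{\mathcal R_{\varepsilon}^{C,i}}

\begin{document}

\title{Risk of Collision in Vehicle Platooning: A Short Proof of the Time-Delay-Induced Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the trade-off between collision risk and network connectivity due to Somarakis, Ghaedsharaf and Motee, with their constants and under their hypotheses. These are a stable second-order platoon over a connected undirected graph, a uniform time-delay, independent white noises of equal strength, and finite value-at-risk at a level below one half. Two elementary inequalities replace the stability criterion for quasi-polynomials on which the original argument depends. The trade-off then follows by evaluating its constants at a single Laplacian eigenvalue. The formulas for variance and risk are derived along the way. The inequality is strict exactly when the risk is positive, which corrects the original statement at zero risk.
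\end{abstract}

\section{Introduction}
Vehicles in a platoon keep their spacing by exchanging positions and velocities over a communication network. Noise makes the distances fluctuate, and a large fluctuation ends in a collision. Stronger feedback is the natural remedy, but feedback on delayed data destabilizes the platoon once the gains are too large. Time-delay therefore restricts both the safety and the connectivity that a designer can achieve.

Somarakis, Ghaedsharaf and Motee \cite{SGM} made this restriction quantitative. They computed the value-at-risk of collision between successive vehicles \cite[Theorem 3]{SGM}. Their analysis culminates in a lower bound on the product of this risk and the square root of the total effective resistance \cite[Theorem 7]{SGM}. In this paper we prove that trade-off starting from the equations of motion.

\vspace{0.1cm}
\noindent\textit{Related Literature:}
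Trade-offs of this type were obtained for first-order consensus networks in \cite{SGM1}. The platoon requires a different stability analysis. In \cite{SGM} it is taken from \cite[Theorem 13.12]{BC}, which rests on Pontryagin's theory of the zeros of exponential polynomials. Yu, Chen and Cao \cite{YCC} instead follow the characteristic roots across the imaginary axis as the delay grows. Later studies of cascading collisions \cite{LSM} and of entropic value-at-risk \cite{PM} quote the stability region and the modal variances from these sources. We know of no proof of the platoon trade-off other than the one in \cite{SGM}.

\vspace{0.1cm}
\noindent\textit{Our Contributions:}
We simplify the argument in two places.

First, unstable roots are excluded directly (Lemma \ref{lem:roots}). The imaginary part of the characteristic equation rules out low frequencies, and its modulus rules out all others. No roots are counted or continued in a parameter. Arguments of this kind are familiar for the first-order equation $z+ke^{-z}=0$; see, for example, \cite{Wang}. The point here is that they reach the entire second-order stability region.

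Second, one Laplacian eigenvalue bounds risk and effective resistance simultaneously (Lemma \ref{lem:mode}). The proof in \cite{SGM} estimates, for every $m\ge1$, the product of the variance and the power $2/m$ of the resistance. It does so by splitting the ordered spectrum at every index, and it also uses separate hard limits on variance and resistance. We need none of these steps, and the hard limits become consequences.

The diagonalization, the use of Plancherel's identity, the normalization of the modal weights and the power series of $(1-u)^{-2}$ are retained from \cite{SGM}. A bound on the variance alone by a single mode appears in \cite[Theorem 2]{PM}, where monotonicity of the modal variance is invoked; we do not use monotonicity. No result of \cite{SGM} is assumed.

Sections \ref{sec:stab} and \ref{sec:risk} treat the solution statistics and the risk, and Section \ref{sec:trade} states the trade-off. Appendix A contains its complete proof. Appendix B proves two complements: the stability condition is necessary, and the single-mode bound is optimal up to a factor tending to one as the number of vehicles grows, with the other parameters fixed.

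\section{Preliminaries}
We write $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis of $\R^n$, $\mathbf 1$ for the vector of ones, $\ii$ for the imaginary unit, and $x_+=\max\{x,0\}$. The infimum of the empty set is $\infty$.

\vspace{0.1cm}
\noindent\textit{Algebraic Graph Theory:}
Let $\mathcal G$ be a weighted graph on $n\ge2$ nodes.

\begin{assum}\label{as:graph}
Throughout, $\mathcal G$ is connected, and its weights satisfy $k_{ij}=k_{ji}\ge0$ and $k_{ii}=0$.
\end{assum}

The Laplacian, given by $(L\mathbf x)_i=\sum_jk_{ij}(x_i-x_j)$, has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $\mathbf q_1=\mathbf 1/\sqrt n,\mathbf q_2,\dots,\mathbf q_n$. The total effective resistance is
\[
\ER=n\sum_{j=2}^n\lambda_j^{-1}.
\]

\noindent\textit{Linear Delay Equations:}
Consider
\[
dX_t=(A_0X_t+A_1X_{t-\tau})\,dt+B\,dW_t
\]
with constant matrices, a standard Brownian motion $W$ and a continuous deterministic initial function. Let $X^0$ be the solution for $B=0$. Let $\Phi$ be the noise-free matrix solution with $\Phi(0)=I$ and $\Phi(t)=0$ for $t<0$. We use two general textbook facts, both of which are also used in \cite{SGM}.
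\begin{itemize}
\item[(F1)] The unique solution is $X_t=X_t^0+\int_0^t\Phi(t-r)B\,dW_r$ \cite{Moh}.
\item[(F2)] If $\det(\mu I-A_0-A_1e^{-\mu\tau})\ne0$ whenever $\operatorname{Re}\mu\ge0$, then $X^0$ and $\Phi$ decay exponentially \cite{HL}.
\end{itemize}

\section{Problem Formulation}
Fix a delay $\tau>0$, a gain $\beta>0$, a noise strength $g\ne0$ and a target spacing $d>0$. Put $\mathbf d=d\,[1,2,\dots,n]^T$. In the model of \cite{SGM}, the positions and velocities of the vehicles obey
\begin{equation}\label{eq:sys}
\begin{split}
d\mathbf x_t&=\mathbf v_t\,dt,\\
d\mathbf v_t&=-L\mathbf v_{t-\tau}\,dt-\beta L(\mathbf x_{t-\tau}-\mathbf d)\,dt+g\,d\boldsymbol\xi_t.
\end{split}
\end{equation}
Here $\boldsymbol\xi$ is a standard Brownian motion in $\R^n$, and the initial functions on $[-\tau,0]$ are continuous and deterministic.

For $i\in\{1,\dots,n-1\}$, let $Y_i$ be the limit in distribution of $x_t^{(i+1)}-x_t^{(i)}$ as $t\to\infty$. Given $c\ge1$ and $\varepsilon\in(0,1)$, the risk of collision is
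\begin{equation}\label{eq:riskdef}
\Risk=\inf\Big\{\delta>0~\Big|~\mathbb P\Big\{Y_i<\frac d{\delta+c}\Big\}<\varepsilon\Big\}.
\end{equation}
The \emph{problem} is to bound $\Risk\sqrt{\ER}$ from below, uniformly over the stabilizing choices of $\mathcal G$ and $\beta$.

\section{Stability and Solution Statistics}\label{sec:stab}
\subsection{Stability of the Unperturbed System}
As $a$ runs through $(0,\pi/2)$, the function $a\cot a$ decreases from $1$ to $0$, and $a\sin a$ increases from $0$ to $\pi/2$. We may thus define $\vartheta:(0,1)\to(0,\pi/2)$ by $\vartheta(a\cot a)=a\sin a$, and set
\[
S=\big\{s=(s_1,s_2)~\big|~0<s_2<1,~0<s_1<\vartheta(s_2)\big\}.
\]
In \cite{SGM} this set is described by $s_1=a'\sin a'$ and $0<s_2<a'\cot a'$ with $a'\in(0,\pi/2)$. For $s_2=a\cot a$, both descriptions say that $a'<a$. The stability hypothesis of \cite{SGM} is the following.

\begin{assum}\label{as:stable}
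$(\lambda_j\tau,\beta\tau)\in S$ for $j=2,\dots,n$.
\end{assum}

\begin{lem}\label{lem:roots}
For $s\in S$, the function
\[
\Delta_s(z)=z^2+s_1(z+s_2)e^{-z}
\]
has no zero with $\operatorname{Re}z\ge0$.
\end{lem}

The next result explains Assumption \ref{as:stable}. It is not used in what follows.

\begin{prop}[{\cite[Theorem 1]{SGM}}]\label{prop:iff}
Put $g=0$ in \eqref{eq:sys}. Assumption \ref{as:stable} holds if and only if every solution satisfies $v_t^{(i)}-v_t^{(j)}\to0$ and $x_t^{(i)}-x_t^{(j)}\to(i-j)d$ for all $i,j$.
\end{prop}

\subsection{Steady-State Statistics of Distances}
For $s\in S$ define
\[
f(s)=\int_{\R}\frac{dr}{(s_1s_2-r^2\cos r)^2+r^2(s_1-r\sin r)^2}.
\]
The denominator equals $|\Delta_s(\ii r)|^2$. It grows like $r^4$ and, by Lemma \ref{lem:roots}, never vanishes. Hence $0<f(s)<\infty$.

\begin{thm}[{\cite[Theorem 2]{SGM}}]\label{thm:var}
Under Assumption \ref{as:stable}, the limit $Y_i$ exists and has law $\mathcal N(d,\sigma_i^2)$, where
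\begin{equation}\label{eq:var}
\sigma_i^2=\frac{g^2\tau^3}{\pi}\sum_{j=2}^nw_{ij}\,f(\lambda_j\tau,\beta\tau).
\end{equation}
The weights $w_{ij}=\frac12\big((\mathbf e_{i+1}-\mathbf e_i)^T\mathbf q_j\big)^2$ satisfy $\sum_{j=2}^nw_{ij}=1$.
\end{thm}

\section{Risk of Collision in the Platoon}\label{sec:risk}
Put $\kappa_\varepsilon=\operatorname{erf}^{-1}(1-2\varepsilon)$ and $u_i=\sqrt2\,\kappa_\varepsilon\sigma_i/d$. Define the nondecreasing function
\[
\rho(u)=\Big(\frac1{1-u}-c\Big)_+=\frac{(1-c+cu)_+}{1-u}\qquad(u<1),
\]
with $\rho(u)=\infty$ for $u\ge1$.

\begin{thm}[{\cite[Theorem 3]{SGM}}]\label{thm:risk}
Under Assumption \ref{as:stable}, $\Risk=\rho(u_i)$ for every $\varepsilon\in(0,1)$.
\end{thm}

This expression contains the three branches of the formula in \cite{SGM}. In particular, $\varepsilon\ge1/2$ gives $u_i\le0$ and zero risk.

\section{Fundamental Limits and Trade-Offs}\label{sec:trade}
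From now on $\varepsilon<1/2$, so that $\kappa_\varepsilon>0$ as in \cite{SGM}. For $s\in S$ and $2\le j\le n$, let
\begin{gather*}
\gamma=\frac{\sqrt2\,\kappa_\varepsilon|g|\tau^{3/2}}{d\sqrt\pi},\qquad
p(s)=\gamma\sqrt{f(s)},\qquad \underline p=\inf_{S}p,\\
b_j(s)=\frac{j-1}{s_1}+\frac{n-j}{\vartheta(s_2)}.
\end{gather*}

\begin{lem}\label{lem:mode}
Under Assumption \ref{as:stable} and for $\varepsilon<1/2$, there is a point $s=(\lambda_k\tau,\beta\tau)\in S$ such that
\[
u_i\ge p(s)\quad\text{for all }i,\qquad\text{and}\qquad\ER\ge n\tau\,b_2(s).
\]
\end{lem}

The two hard limits \cite[Theorems 5 and 6]{SGM} can be read off at once: $\Risk\ge\rho(\underline p)$ and $\ER>n(n-1)\tau/\vartheta(\beta\tau)$.

The constants in the trade-off of \cite{SGM} are
\begin{gather*}
\underline f_m=\min_{2\le j\le n}\,\inf_{s\in S}f(s)\,b_j(s)^{2/m},\\
\alpha_m^C=(m+1)\,\gamma^m\,\underline f_m^{\,m/2},\qquad
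\underline E^C=(1-c+c\,\underline p)_+^2.
\end{gather*}
There, $\underline E^C$ is displayed as the expansion of $(1-c+cM)^2$ with $M=\max\{(c-1)/c,\underline p\}$, which is the same number. The symbol $\zeta$ in the definition of $\underline f_m$ in \cite{SGM} stands for $\vartheta$, as the accompanying text and proof show.

\begin{thm}[{Trade-off, \cite[Theorem 7]{SGM}}]\label{thm:main}
Let Assumption \ref{as:stable} hold, let $\varepsilon<1/2$, and suppose that $\sigma_i<d/(\kappa_\varepsilon\sqrt2)$. Then $\sum_{m\ge1}\alpha_m^C<\infty$ and
\begin{equation}\label{eq:main}
\Risk\sqrt{\ER}\ \ge\ \sqrt{n\tau\,\underline E^C\bigg(\frac{2(n-1)}\pi+\sum_{m=1}^\infty\alpha_m^C\bigg)}.
\end{equation}
The inequality is strict if $\Risk>0$. If $\Risk=0$, both sides vanish.
\end{thm}

\begin{rem}
In \cite{SGM} the inequality is stated as strict without exception. The exception cannot be avoided. For $c>1$ and any stable platoon, a small enough $|g|$ gives $u_i\le(c-1)/c$. The hypotheses then hold and the left side of \eqref{eq:main} is zero. For $c=1$ the risk is always positive.
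\end{rem}

\section{Nearly Optimal Communication Topologies}
Little is lost by keeping only one mode. Fix $n,i,\tau,g,d,c$ and $\varepsilon<1/2$. Let $T^*$ be the infimum of $(\Risk)^2\,\ER$ over all $\mathcal G$ and $\beta$ that satisfy Assumptions \ref{as:graph} and \ref{as:stable}, and let
\[
T=n\tau\inf_{s\in S}\rho\big(p(s)\big)^2\,b_2(s).
\]
Both quantities take values in $[0,\infty]$.

\begin{prop}\label{prop:sharp}
With these definitions,
\[
T\le T^*\le\Big(1+\min\Big\{1,\frac{2\pi\gamma^{-4/3}}{n-1}\Big\}\Big)T.
\]
Under the hypotheses of Theorem \ref{thm:main}, $\sqrt T$ is at least the right side of \eqref{eq:main}.
\end{prop}

The upper bound comes from complete graphs with two weights, in which the links that avoid vehicles $i$ and $i+1$ are strengthened almost to the stability limit.

\section{Discussion}
The trade-off rests on two observations. The variance of a distance is an average over the modes, and stability bounds every eigenvalue by $\vartheta(\beta\tau)/\tau$. The infinite series in \eqref{eq:main} arises when the single-mode expression $\rho(p)^2b_2$ is expanded and its pieces are minimized separately. Minimizing it as a whole gives the bound $T$.

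Our argument uses the symmetry of $L$, the common delay and the equal noise strengths to obtain independent modes. It does not cover directed graphs or heterogeneous delays.

\section*{Appendix A: Proof of the Trade-Off}

\begin{proof}[Proof of Lemma \ref{lem:roots}]
Choose $a\in(0,\pi/2)$ with $s_2=a\cot a$, so that $s_1<a\sin a<2$. Suppose that $z=\eta+\ii\omega$ is a zero with $\eta\ge0$. Since $\Delta_s>0$ on $[0,\infty)$ and zeros come in conjugate pairs, we may assume $\omega>0$.

If $\omega<a$, then $s_2\sin\omega<\omega\cos\omega$. The imaginary part of $\Delta_s(z)=0$ gives
\begin{align*}
2\eta\omega&=s_1e^{-\eta}\big(\eta\sin\omega+s_2\sin\omega-\omega\cos\omega\big)\\
&<s_1e^{-\eta}\eta\sin\omega\le2\eta\omega,
\end{align*}
a contradiction.

If $\omega\ge a$, then $s_2\le\omega\cot a$, so $|s_2+\ii\omega|\le\omega/\sin a$. As $\omega/\sin a\ge1$, we get $|z+s_2|\le\eta+\omega/\sin a\le e^\eta\omega/\sin a$. Therefore
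\[
\omega^2\le|z|^2=s_1e^{-\eta}|z+s_2|\le\frac{s_1\omega}{\sin a}<a\omega\le\omega^2,
\]
again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Fix $j\ge2$ and put $s=(\lambda_j\tau,\beta\tau)$. By \eqref{eq:sys}, the coordinates $y_t^{(j)}=\mathbf q_j^T(\mathbf x_t-\mathbf d)$ and $\nu_t=\mathbf q_j^T\mathbf v_t$ satisfy
\[
dy_t^{(j)}=\nu_t\,dt,\quad
d\nu_t=-\lambda_j\big(\nu_{t-\tau}+\beta y^{(j)}_{t-\tau}\big)dt+g\,dW_t^{(j)},
\]
where the $W^{(j)}=\mathbf q_j^T\boldsymbol\xi$ are independent standard Brownian motions. The characteristic determinant is $\tau^{-2}\Delta_s(\mu\tau)$, so (F2) applies by Lemma \ref{lem:roots}. By (F1), $y_t^{(j)}$ is a deterministic term tending to zero plus $g\int_0^t\varphi(t-r)\,dW_r^{(j)}$, where $\varphi=\Phi_{12}$.

The function $\varphi$ has zero past, satisfies $\varphi(0)=0$ and $\varphi'(0^+)=1$, and solves $\varphi''(t)=-\lambda_j(\varphi'+\beta\varphi)(t-\tau)$. Its Laplace transform is therefore $\tau^2/\Delta_s(\mu\tau)$. By It\^o's isometry and Plancherel's identity, the variance of the Gaussian variable $y_t^{(j)}$ tends to
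\[
g^2\int_0^\infty\varphi(t)^2dt
=\frac{g^2}{2\pi}\int_{\R}\frac{\tau^4\,d\omega}{|\Delta_s(\ii\omega\tau)|^2}
=\frac{g^2\tau^3}{2\pi}f(s).
\]
The vector $\mathbf e_{i+1}-\mathbf e_i$ is orthogonal to $\mathbf q_1$ and has squared norm $2$. Hence $\sum_{j\ge2}w_{ij}=1$ and
\[
x_t^{(i+1)}-x_t^{(i)}=d+\sum_{j=2}^n\big((\mathbf e_{i+1}-\mathbf e_i)^T\mathbf q_j\big)\,y_t^{(j)}.
\]
The summands are independent Gaussians, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
The $\varepsilon$-quantile of $\mathcal N(d,\sigma_i^2)$ is $d(1-u_i)$. The condition in \eqref{eq:riskdef} thus reads $1/(\delta+c)<1-u_i$. The infimum of its solutions $\delta>0$ is $\rho(u_i)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mode}]
Choose $k\ge2$ to minimize $f(\lambda_k\tau,\beta\tau)$. By \eqref{eq:var}, $u_i^2$ is an average of the numbers $p(\lambda_j\tau,\beta\tau)^2$, so $u_i\ge p(s)$. In $\ER/(n\tau)=\sum_{j\ge2}(\lambda_j\tau)^{-1}$, the term $j=k$ equals $1/s_1$, and each of the other $n-2$ terms exceeds $1/\vartheta(s_2)$.
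\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $s\in S$ and $p(s)\le u<1$. An infimum is at most the value at $s$, so
\[
\alpha_m^C\le(m+1)u^m\,b_2(s),\qquad \underline E^C\le(1-c+cu)_+^2.
\]
Also $2(n-1)/\pi<b_2(s)$, because $s_1<\vartheta(s_2)<\pi/2$. Summing,
\[
A:=\frac{2(n-1)}\pi+\sum_{m\ge1}\alpha_m^C
<b_2(s)\sum_{m\ge0}(m+1)u^m=\frac{b_2(s)}{(1-u)^2}.
\]
Thus the series converges, and
\begin{equation}\label{eq:point}
0\le\underline E^CA\le(1-c+cu)_+^2\,A\le\rho(u)^2\,b_2(s),
\end{equation}
where the last inequality is strict if $\rho(u)>0$. By hypothesis $u_i<1$, so we may take $u=u_i$ and the point $s$ of Lemma \ref{lem:mode}. Then $\rho(u)=\Risk$ and $b_2(s)\le\ER/(n\tau)$, and \eqref{eq:point} gives all the assertions.
\end{proof}

\section*{Appendix B: Proofs of the Complements}

\begin{proof}[Proof of Proposition \ref{prop:iff}]
Under Assumption \ref{as:stable}, all modes $j\ge2$ decay by Lemma \ref{lem:roots} and (F2), and the first mode does not affect differences. This proves sufficiency.

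Conversely, suppose $s=(\lambda_j\tau,\beta\tau)\notin S$ for some $j\ge2$, and let $F(z)=z^2e^z/(z+s_2)$. For each $\theta\in[0,\pi/2]$, the modulus
\[
|F(re^{\ii\theta})|=\frac{re^{r\cos\theta}}{|e^{\ii\theta}+s_2/r|}
\]
increases strictly from $0$ to $\infty$ with $r$. Each such ray therefore contains exactly one point $z(\theta)$ with $|F|=s_1$, and this point depends continuously on $\theta$. A continuous argument of $F(z(\theta))$ is
\[
\psi(\theta)=2\theta+\operatorname{Im}z(\theta)-\arg\big(z(\theta)+s_2\big).
\]
We have $\psi(0)=0$ and $\psi(\pi/2)=\pi+\omega-\arctan(\omega/s_2)$, where $z(\pi/2)=\ii\omega$.

If $\psi(\pi/2)<\pi$, then $\omega<\pi/2$ and $s_2<\omega\cot\omega$. Hence $s_2=a\cot a$ for some $a\in(\omega,\pi/2)$, and $s_1=|F(\ii\omega)|<|F(\ii a)|=a\sin a$. This contradicts $s\notin S$. So $\psi$ takes the value $\pi$. At the corresponding point, $F(z)=-s_1$, that is, $\Delta_s(z)=0$ with $\operatorname{Re}z\ge0$. The solution $\mathbf x_t=\mathbf d+\operatorname{Re}(e^{zt/\tau})\mathbf q_j$, $\mathbf v_t=\dot{\mathbf x}_t$, does not have the stated limits.
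\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Lemma \ref{lem:mode} and Theorem \ref{thm:risk} give $T\le T^*$. Points with $p(s)\ge1$ contribute $\infty$ to the infimum defining $T$, so fix $s\in S$ with $p(s)<1$. The last assertion of the proposition follows from \eqref{eq:point} with $u=p(s)$.

For the upper bound, put $\beta=s_2/\tau$. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$; it is the Laplacian of the complete graph with weights $1/n$. If $n=2$, the choice $\tau L=s_1P$ gives $u_i=p(s)$ and $\ER=n\tau b_2(s)$, so $T^*=T$.

If $n\ge3$, let $P'$ be the Laplacian of the complete graph with weights $1/(n-2)$ on the nodes other than $i$ and $i+1$, extended by zeros. It is an orthogonal projection of rank $n-3$ with range in $\mathbf 1^\perp$. For $s_1<\ell<\vartheta(s_2)$, take
\[
\tau L=s_1P+(\ell-s_1)P'.
\]
The nonzero eigenvalues of $\tau L$ are $s_1$, twice, and $\ell$, with multiplicity $n-3$. Both assumptions hold. The vector $\mathbf e_{i+1}-\mathbf e_i$ is an eigenvector for $s_1$, so $u_i=p(s)$. Letting $\ell\uparrow\vartheta(s_2)$ yields
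\[
T^*\le n\tau\rho(p(s))^2b_3(s)\le n\tau\rho(p(s))^2b_2(s)\Big(1+\frac1{s_1b_2(s)}\Big).
\]
Clearly $s_1b_2(s)\ge1$. Moreover, for $|r|\le\sqrt{s_1}$ we have $|\Delta_s(\ii r)|\le r^2+s_1(|r|+1)\le4s_1$, whence $f(s)\ge s_1^{-3/2}/8$. Since $\gamma^2f(s)<1$, it follows that $s_1>\gamma^{4/3}/4$. Together with $b_2(s)>2(n-1)/\pi$, this gives $s_1b_2(s)>(n-1)\gamma^{4/3}/(2\pi)$. Taking the infimum over $s$ completes the proof.
\end{proof}

\begin{thebibliography}{9}
\bibitem{SGM} C. Somarakis, Y. Ghaedsharaf, and N. Motee, ``Risk of collision and detachment in vehicle platooning: Time-delay-induced limitations and trade-offs,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 8, 2020. Theorem numbers refer to the extended version, arXiv:1812.04548.

\bibitem{SGM1} C. Somarakis, Y. Ghaedsharaf, and N. Motee, ``Time-delay origins of fundamental tradeoffs between risk of large fluctuations and network connectivity,'' arXiv:1801.06856, 2018.

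\bibitem{BC} R. Bellman and K. L. Cooke, \emph{Differential-Difference Equations}. Academic Press, 1963.

\bibitem{YCC} W. Yu, G. Chen, and M. Cao, ``Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems,'' \emph{Automatica}, vol. 46, no. 6, pp. 1089--1095, 2010.

\bibitem{LSM} G. Liu, C. Somarakis, and N. Motee, ``Risk of cascading collisions in network of vehicles with delayed communication,'' \emph{IEEE Trans. Autom. Control}, 2025; arXiv:2312.17147.

\bibitem{PM} V. Pandey and N. Motee, ``Entropic value-at-risk for inter-vehicle collision in platoons: Network- and delay-induced bounds on risk due to extreme events,'' arXiv:2605.08015, 2026.

\bibitem{Wang} Z. J. Wang, ``On the instability and critical damping conditions, $k\tau=1/e$ and $k\tau=\pi/2$, of the equation $\dot\theta=-k\theta(t-\tau)$,'' arXiv:1404.4763, 2014.

\bibitem{Moh} S.-E. A. Mohammed, \emph{Stochastic Functional Differential Equations}. Pitman, 1984.

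\bibitem{HL} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.
\end{thebibliography}

\end{document}
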